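\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lib}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\tower}{\mathrm{tower}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\tg}{\mathit{tg}}
\newcommand{\st}{\mathit{st}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\set}{\mathit{set}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\mem}{\mathit{in}}
\newcommand{\test}{\mathit{test}}
\newcommand{\head}[1]{\medskip\noindent{\sf #1}:}

\title{Synthesis from Recursive-Components Libraries\\ with Multi-Shot Continuations}
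\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synthesis from component libraries, a system is assembled from given
components so as to satisfy a temporal specification. Lustig and Vardi solved
the problem for ``goto'' and for ``call and return'' control flow. Software
also uses a third kind of control flow, in which a call stack is saved as a
\emph{continuation} and resumed later. This mechanism underlies exceptions,
coroutines, backtracking, and rollback. It seems to put synthesis out of reach,
since two stored continuations make even model checking undecidable.

We show that synthesis is nevertheless decidable. For finite-state recursive
components that capture continuations and throw, we synthesize a composition
together with a scheduler, which observes the control flow and chooses the
continuation to resume at each throw. If continuations can be resumed
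repeatedly and the scheduler may keep any number of them, then LTL
realizability is TOWER-complete, and every realizable specification has a
finite implementation with finitely many continuation registers. Neither the
recursion depth nor the number of switches between stacks is bounded. The proof
rests on a finite-basis theorem for parity games in which one player may return
to saved checkpoints. The theorem holds for arbitrary storage, and it reduces
such games to ordinary parity games over the same storage. Realizability becomes
undecidable for one-shot continuations, for schedulers with two registers, and
for specifications that can refer from a throw to the matching capture.
\end{abstract}

\section{Introduction}

Most software is put together from existing components, and much of the work
lies in deciding how control passes between them. Calling a function and waiting
for its return is only one way of passing control. An exception abandons part of
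the call stack. A coroutine suspends one stack and wakes another. A recovery
manager discards the current stack and reinstates one that it saved earlier.
Programming languages account for these mechanisms by a single notion, the
\emph{continuation}: a call stack that is captured as a value and can be resumed
later \cite{HFW86}. Web services are a familiar example \cite{Que00}. A store
may send a customer back to an earlier stage of a purchase, perhaps several
times, while the messages and payments exchanged in the meantime remain in effect.

Synthesis asks for an algorithm that builds a correct system from a
specification, given, say, in linear temporal logic (LTL) \cite{PR89}. Lustig
and Vardi initiated the study of synthesis from libraries of reusable
components \cite{LV09}. They found data-flow composition to be undecidable, and
turned to \emph{control-flow} composition, in which one component runs at a time
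and the task is to decide who receives control when it is given up. They proved
the problem 2EXPTIME-complete for ``goto'' control flow \cite{LV09}, and then for
``call and return'' control flow \cite{LV11}. Later work treats probabilistic
components \cite{NLV14,CDV15}, hierarchical systems \cite{AMM14}, and modular
strategies \cite{DL16}. The systems built in all these works have at most one
call stack.

In this paper we allow control to pass to any stack that was captured earlier.
We add two features to the recursive components of \cite{LV11}. A call may be
\emph{capturing}, in which case the caller's stack joins a pool of
continuations. A component may also \emph{throw} instead of returning, in which
case a \emph{scheduler} chooses a continuation from the pool and the computation
proceeds from there. Continuations are \emph{multi-shot}, as in Scheme: resuming
one does not use it up. A throw restores the stack but does not undo input or
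output, and the specification constrains the whole interaction with the
environment. Both the composition and the scheduler are to be synthesized.

One would expect this problem to be undecidable. Two stored continuations are
two stacks, so it is undecidable whether a \emph{given} finite system is correct.
Similar results are known for other control effects \cite{DG24,Kob25}. The usual
way to regain decidability in games with several stacks is to restrict access to
the stacks, by bounding the number of context switches or phases or by ordering
the stacks \cite{Set09,MW20}. Our systems may create unboundedly many stacks and
switch between them forever.

Our main result is that LTL synthesis in this model is decidable and
TOWER-complete (Theorem~\ref{thm:main}). Moreover, if any solution exists, even
an infinite or noncomputable one, then we can compute a finite composition and a
finite-state scheduler with finitely many continuation registers. Thus the model
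has a decidable synthesis problem and an undecidable verification problem. The
explanation is that the scheduler is free to reuse old continuations, and an LTL
specification cannot in general force it to use the newest one. We show that
three natural ways of taking this freedom away make synthesis undecidable
(Theorem~\ref{thm:undec}). One of them is to allow the abstract-previous operator
of the nested-word logic NWTL used in \cite{LV11}, which is why we work with LTL.

The main tool is a theorem that does not mention stacks. Consider a parity game
with finitely many states, in which one player draws her moves from a growing
pool of reusable objects. We prove that, whatever the objects are, the pools with
which she loses from a given state are exactly the subsets of finitely many sets,
whose number is bounded in terms of the number of states alone
(Theorem~\ref{thm:basis}). It follows that one player's ability to save and
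restore the storage can be eliminated from parity games over \emph{any} storage
(Theorem~\ref{thm:elim}). In particular, such games are decidable over pushdown
and collapsible pushdown systems. This extends the decidability results of
\cite{Wal01,HMOS08}.

Two earlier ideas are related to ours. Games in which a player may go back to an
earlier position were introduced by Coquand to interpret classical proofs
\cite{Coq95,BCH10}, and backtracking games of another kind capture inflationary
fixed points \cite{DGK06}. In our games only the storage is rolled back, so
different checkpoints interact through a state that keeps evolving. Second, it is
known from parameterized verification that an unlimited supply of copies can make
reachability decidable for interacting pushdown processes \cite{Hag11,EGM16}. Our
result has a similar flavor, but it concerns two-player games with
$\omega$-regular objectives and needs a different argument. From \cite{LV11} we
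take the component model and the use of composition trees.

\section{Preliminaries}

\noindent{\sf Automata and games}:
We write $[n]$ for $\{1,\dots,n\}$. An infinite sequence of priorities, drawn
from a finite set of natural numbers, is \emph{accepting} if the largest priority
occurring infinitely often is even, and \emph{rejecting} otherwise. An LTL
formula can be translated into a nondeterministic B\"uchi automaton \cite{VW94},
and the latter into a deterministic parity automaton \cite{Pit07}, each at
exponential cost.

A \emph{parity game} is played on a possibly infinite graph whose vertices carry
priorities and are divided between players $0$ and $1$. A player who cannot move
loses, and player $0$ wins an infinite play if it is accepting. Every vertex is
won by one of the players, and each player has a positional strategy that wins
from all the vertices won by that player \cite{EJ91,Zie98}.

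\head{Trees and logic}
A labeled tree is a map from $[m]^*$ to a finite alphabet. It is \emph{regular}
if the label of $v$ is the output of a finite transducer after reading $v$. By
Rabin's theorems, one can decide whether a sentence of monadic second-order logic
(MSO) holds in some labeled tree, and if it does, compute a regular model
\cite{Rab69,Rab72}. The \emph{block depth} of a sentence is the nesting depth of
its quantifiers, where a block of consecutive quantifiers of the same kind counts
once. For fixed block depth the procedure takes elementary time. Indeed, Boolean
operations on alternating tree automata have linear cost, and each block requires
one exponential translation to a nondeterministic automaton \cite{MS95}.

Let $\tower(0)=1$ and $\tower(n+1)=2^{\tower(n)}$. The class TOWER consists of
the problems solvable in time $\tower(e(n))$ for an elementary function $e$.
Hardness is with respect to elementary reductions \cite{Sch16}.

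\section{The computational model}\label{sec:model}

\noindent{\sf Components and their composition}:
Fix finite alphabets $\Sigma_I$ and $\Sigma_O$, a number $n_C$ of call states,
and a number $n_R$ of return values. A \emph{component} has a finite set $S$ of
states, a transition function $\delta:S\times\Sigma_I\to S$, an output function
$L:S\to\Sigma_O$, and the following designated states:
\begin{compactenum}
\item an initial state $s_0$ and re-entry states $s_e^1,\dots,s_e^{n_R}$, which
together are the \emph{entry states};
\item call states $s_C^1,\dots,s_C^{n_C}$, some of which are declared
\emph{capturing};
\item return states $s_R^1,\dots,s_R^{n_R}$ and throw states
$s_T^1,\dots,s_T^{n_R}$.
\end{compactenum}
The call, return, and throw states are the \emph{exit states}. They are distinct
from each other and from the entry states. A \emph{library} $\Lib$ is a finite set
of components. Components that neither capture nor throw are the recursive
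components of \cite{LV11}.

As in \cite{LV11}, a \emph{composition} is a finite tuple
$\tuple{(1,C_1,f_1),\dots,(k,C_k,f_k)}$ of \emph{elements}, where $C_i\in\Lib$
and $f_i:[n_C]\to[k]$ names the element called from each call state. Element $1$
runs first. A \emph{composition tree} is any map $\tau:[n_C]^*\to\Lib$. Its nodes
stand for call stacks, and $\tau(v)$ is the component on top of the stack $v$. A
composition induces the tree $\tau(v)=C_{\kappa(v)}$, where
$\kappa(\varepsilon)=1$ and $\kappa(v\cdot i)=f_{\kappa(v)}(i)$. Conversely, a
transducer generating a regular composition tree gives a composition, with one
element for each of its states.

\head{Runs}
A configuration over $\tau$ consists of a node $v$, a non-exit state $s$ of
$\tau(v)$, and a set $P$ of nodes, the \emph{pool}. A run starts in the initial
state of the root component, with an empty pool. On input $\sigma$ it produces
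the letter $(\sigma,L(s))$ and proceeds according to $s'=\delta(s,\sigma)$.
\begin{compactenum}
\item {\bf Internal transition}: if $s'$ is not an exit state, the run moves to
$s'$.
\item {\bf Call}: if $s'=s_C^i$, the run moves to the initial state at the node
$v\cdot i$. If $s'$ is capturing, then $v$ is added to $P$.
\item {\bf Return}: if $s'=s_R^j$, the run moves to the state $s_e^j$ at the
parent of $v$.
\item {\bf Throw}: if $s'=s_T^j$, the scheduler chooses $u\in P$, and the run
moves to the state $s_e^j$ at $u$. The pool is unchanged.
\end{compactenum}
To the resumed component, a throw looks like a return from its capturing call. A
return at the root, or a throw with an empty pool, ends the run. The
\emph{computation} of a run is the word it produces, padded with $\bot^\omega$ if
it is finite. Specifications are LTL formulas over
$(\Sigma_I\times\Sigma_O)\cup\{\bot\}$.

\head{Schedulers}
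A run splits into \emph{segments}, each lasting from the moment a component
receives control until it gives it up. The \emph{event} of a segment is the triple
$(C,s,s')$ consisting of the component, the entry state, and the exit state, where
$s'=\infty$ if the segment never ends. The \emph{trace} of a run is its sequence
of events. A \emph{scheduler} is an arbitrary function that, given the trace up to
a throw, chooses a member of the pool when there is one. It does not see the
inputs and outputs inside segments. It can, however, work out the current node and
the pool from the trace and its own earlier choices.

A \emph{register scheduler} for a composition has a finite memory and finitely
many registers, which are initially empty. After each segment it updates its
memory according to the event and the index of the element that was in control. At
a capturing call it may write the captured continuation to any of its registers.
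At a throw it names the register to be resumed. It has no other access to
continuations.

A tree and a scheduler \emph{realize} $\varphi$ if all their computations satisfy
$\varphi$. The \emph{realizability problem} is to decide, given $\Lib$ and
$\varphi$, whether some composition and some scheduler realize $\varphi$. The
\emph{synthesis problem} is to construct them.

\section{The synthesis algorithm}\label{sec:algorithm}

We describe the composition trees that admit a correct scheduler by an MSO
sentence, and then extract a system from a regular model. The sentence refers to
an \emph{annotation}, that is, a second labeling of the tree over a finite
alphabet.

\begin{theorem}\label{thm:construction}
Given a library $\Lib$ and an LTL formula $\varphi$, one can construct an MSO
sentence $\Psi$ over annotated composition trees such that:
\begin{compactenum}
\item if a tree $\tau$ and some scheduler realize $\varphi$, then some annotation
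of $\tau$ satisfies $\Psi$;
\item from a regular model of $\Psi$ one can compute a composition and a register
scheduler that realize $\varphi$.
\end{compactenum}
The block depth of $\Psi$ is bounded by an absolute constant, and $\Psi$ is
constructed in time $\tower(e(|\Lib|+|\varphi|))$ for an elementary function $e$.
\end{theorem}

The main result is a consequence.

\begin{theorem}\label{thm:main}
LTL realizability from libraries of recursive components with multi-shot
continuations is TOWER-complete. If $\varphi$ is realized by any composition tree
and any scheduler, then it is realized by a composition and a register scheduler,
and these can be computed.
\end{theorem}
\begin{proof}
Construct $\Psi$ and test it for satisfiability. If it is unsatisfiable, then by
part~1 there is no solution. Otherwise compute a regular model and apply part~2.
As the block depth is bounded, the test takes time elementary in $|\Psi|$, so the
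problem is in TOWER. The lower bound is Theorem~\ref{thm:hard}.
\end{proof}

The rest of the section proves Theorem~\ref{thm:construction}. The difficulty is
that a position of the scheduler's game contains an unbounded set of nodes, and a
play keeps jumping between unrelated parts of the tree. We first solve such games
abstractly, and then return to trees.

\head{Checkpoint games}
A \emph{checkpoint game} consists of a finite set $Q$ of states with priorities,
an arbitrary set $V$ of continuations, a set $\Bad\subseteq Q\times V$, and, for
every $(q,v)\in Q\times V$, a set $T(q,v)$ of \emph{turns}. A turn $t$ has a
target $\tg(t)\in Q$ and a set $N(t)\subseteq V$ of continuations that it
\emph{captures}. Only $Q$ is required to be finite.

A position is a pair $(q,P)$ with $P\subseteq V$. The scheduler chooses $v\in P$
with $(q,v)\notin\Bad$. The environment then chooses $t\in T(q,v)$, and the play
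moves to $(\tg(t),P\cup N(t))$. A player who cannot move loses. The scheduler wins
an infinite play if the priorities of its states form an accepting sequence.

\head{Plans}
Intuitively, the environment tries to keep the play on a fixed set $E$ of edges
between states, on which every infinite play is rejecting. When it cannot do so,
it falls back on a simpler plan, which uses other states.

Formally, \emph{plans} are defined inductively. A plan is a triple
$\pi=(U_\pi,E_\pi,J_\pi)$ such that:
\begin{compactenum}
\item $J_\pi$ is a finite, possibly empty, set of plans;
\item $U_\pi$ is a nonempty subset of $Q\setminus\st(J_\pi)$, where
$\st(J)=\bigcup_{\rho\in J}(U_\rho\cup\st(J_\rho))$;
\item $E_\pi\subseteq U_\pi\times U_\pi$, and every infinite path in $E_\pi$ is
rejecting.
\end{compactenum}
Let $\Pi$ be the set of plans and $n=|Q|$. If $\rho\in J_\pi$, then
$\st(\{\rho\})\subsetneq\st(\{\pi\})$. Hence the number $p_k$ of plans with
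$|\st(\{\pi\})|\le k$ satisfies $p_0=0$ and $p_k\le 2^{n+n^2+p_{k-1}}$. So $\Pi$
has at most $\tower(O(n))$ members. It depends only on $Q$ and the priorities.

By induction on $\pi$ we define the set $H_\pi$ of continuations against which
$\pi$ works. Let $K_\pi=\bigcap_{\rho\in J_\pi}H_\rho$, which is $V$ when $J_\pi$
is empty. Say that $(q,v)$ \emph{offers a fallback} for $\pi$ if $(q,v)\in\Bad$,
or if there are $t\in T(q,v)$ and $\rho\in J_\pi$ with $\tg(t)\in U_\rho$ and
$N(t)\subseteq H_\rho$. For $H\subseteq V$, let $\Phi_\pi(H)$ be the set of all
$v\in K_\pi$ such that, for every $q\in U_\pi$,
\[
(q,v)\text{ offers a fallback for }\pi,\quad\text{or}\quad
\text{some } t\in T(q,v)\text{ has }(q,\tg(t))\in E_\pi\text{ and }N(t)\subseteq H.
\]
The map $\Phi_\pi$ is monotone, and $H_\pi$ is its greatest fixed point. This
definition looks at one continuation at a time. The next theorem says that it
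nevertheless accounts for everything the scheduler can achieve by combining
continuations.

\begin{theorem}\label{thm:basis}
In a checkpoint game, the environment wins from $(q,P)$ if there is a plan $\pi$
with $q\in U_\pi$ and $P\subseteq H_\pi$. From every other position the scheduler
has a winning strategy that keeps at most $|\Pi|$ continuations at any time.
\end{theorem}

We prove the theorem in three claims.

\begin{claim}\label{clm:env}
If $q\in U_\pi$ and $P\subseteq H_\pi$, then the environment wins from $(q,P)$.
\end{claim}
\begin{proof}
We use induction on $\pi$. Suppose the scheduler chooses $v\in P$, so
$(q,v)\notin\Bad$. If $(q,v)$ offers a fallback through $t$ and $\rho$, the
environment plays $t$. Since $P\subseteq H_\pi\subseteq H_\rho$, the new pool is
contained in $H_\rho$, and the induction hypothesis applies. Otherwise, since
$v\in\Phi_\pi(H_\pi)$, the environment has a turn that follows an edge of $E_\pi$
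and keeps the pool inside $H_\pi$. If this case occurs forever, the states form an
infinite path in $E_\pi$, which is rejecting.
\end{proof}

For the converse we isolate what the scheduler needs to know. A \emph{certificate}
consists of the following data for each plan $\pi$:
\begin{compactitem}
\item a set $X_\pi\subseteq V$, whose members are said to \emph{refute} $\pi$; we
put $Y_\pi=X_\pi\setminus\bigcup_{\rho\in J_\pi}X_\rho$;
\item a \emph{witness} $w_\pi(v)\in U_\pi$ for every $v\in Y_\pi$;
\item a partial \emph{selector}, which assigns a continuation
$\sel_\pi(v,t)\in N(t)\cap X_\pi$ to some of the pairs with $v\in Y_\pi$ and
$t\in T(w_\pi(v),v)$.
\end{compactitem}
We require the following for all $\pi$, all $\rho\in J_\pi$, and all $v\in Y_\pi$,
where $q=w_\pi(v)$.
\begin{compactitem}
\item[(C1)] $X_\rho\subseteq X_\pi$.
\item[(C2)] $(q,v)\notin\Bad$, and every $t\in T(q,v)$ with $\tg(t)\in U_\rho$
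captures a member of $X_\rho$.
\item[(C3)] $\sel_\pi(v,t)$ is defined for every $t\in T(q,v)$ with
$(q,\tg(t))\in E_\pi$.
\item[(C4)] There is no infinite sequence $v_0,v_1,\dots$ in $Y_\pi$ in which each
$v_{i+1}$ is $\sel_\pi(v_i,t_i)$ for some turn $t_i$.
\end{compactitem}
A position $(q,P)$ is \emph{covered} by the certificate if $P$ meets $X_\pi$ for
every plan $\pi$ with $q\in U_\pi$.

\begin{claim}\label{clm:ranks}
There is a certificate with $X_\pi=V\setminus H_\pi$ for all $\pi$.
\end{claim}
\begin{proof}
Condition (C1) holds because $H_\pi\subseteq K_\pi$, and
$Y_\pi=K_\pi\setminus H_\pi$. Put $H^0=K_\pi$ and
$H^\alpha=\Phi_\pi(\bigcap_{\beta<\alpha}H^\beta)$ for ordinals $\alpha>0$. This
sequence decreases to $H_\pi$. For $v\in X_\pi$, let the rank $\rk_\pi(v)$ be the
least $\alpha$ with $v\notin H^\alpha$. A continuation $v\in Y_\pi$ has positive
rank. By the definition of $\Phi_\pi$, there is therefore a state $q\in U_\pi$
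such that $(q,v)$ offers no fallback for $\pi$ and
\begin{equation}\label{eq:rank}
\text{every } t\in T(q,v) \text{ with } (q,\tg(t))\in E_\pi
\text{ captures some } u\in X_\pi \text{ with } \rk_\pi(u)<\rk_\pi(v).
\end{equation}
Let $w_\pi(v)=q$, and let the selector choose such a $u$ for exactly these turns.
The absence of a fallback is (C2). Condition (C3) is immediate, and (C4) holds
because ranks decrease.
\end{proof}

The next claim is the heart of the proof. The scheduler holds one refutation of
each plan for which she has one. When she plays the refutation of $\pi$ at its
witness, the environment must either avoid $E_\pi$ or hand her a better refutation.
It can do the latter only finitely often, and a diagonal argument shows that it
cannot win by always doing the former.

\begin{claim}\label{clm:sched}
Given any certificate, the scheduler wins from every covered position, using one
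register for each plan.
\end{claim}
\begin{proof}
The scheduler has a register $r_\pi$ for each plan $\pi$. She maintains the
invariant that the current position $(q,P)$ is covered, and that $r_\pi$ holds a
member of $P\cap X_\pi$ if there is one and is empty otherwise.

Let $J$ be the set of plans whose registers are empty, and let
$W=Q\setminus\st(J)$. By (C1), $\rho\in J$ implies $J_\rho\subseteq J$, so
$\st(J)=\bigcup_{\rho\in J}U_\rho$. Hence the position is covered exactly when
$q\in W$. Call a plan $\pi$ \emph{active} if $J_\pi=J$. For an active plan, $U_\pi$
is a nonempty subset of $W$, so $\pi\notin J$ and $r_\pi$ is not empty. As $P$
meets no $X_\rho$ with $\rho\in J$, we have $r_\pi\in Y_\pi$. So the state
$q_\pi=w_\pi(r_\pi)\in U_\pi$ is defined.

Consider the following finite parity game $\F$. Player $0$ owns the states in $W$,
which keep their priorities. Player $1$ owns the active plans, which have priority
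$0$. From a state $q$, player $0$ may move to any active $\pi$ with $q_\pi=q$. From
$\pi$, player $1$ may move to any $q'\in W$ with $(q_\pi,q')\notin E_\pi$.

\emph{Player $0$ wins $\F$ from every state of $W$.} Suppose not. Let
$U\ne\emptyset$ be the set of states won by player $1$, and let $f$ be a positional
strategy that wins from all the vertices won by him. If $\pi$ is active and
$q_\pi\in U$, then player $1$ wins from $\pi$, so $f(\pi)$ is defined and lies in
$U$. Put
\[
E=\{(q_\pi,f(\pi)) : \pi\text{ is active and } q_\pi\in U\}.
\]
Every infinite path in $E$ comes from a play consistent with $f$, and is therefore
rejecting. Also, $U$ is disjoint from $\st(J)$. So $\pi^*=(U,E,J)$ is a plan, and it
is active. Since $q_{\pi^*}\in U_{\pi^*}=U$, the pair $(q_{\pi^*},f(\pi^*))$ belongs
to $E$. But the move from $\pi^*$ to $f(\pi^*)$ is legal only if this pair is not in
$E_{\pi^*}=E$, a contradiction.

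The game $\F$ is determined by $J$ and the states $q_\pi$. Fix a positional winning
strategy of player $0$ for each of the finitely many games that can arise. At state
$q$, the scheduler takes the plan $\pi$ prescribed for the current game and chooses
$v=r_\pi$. This is legal by (C2). After the environment's turn $t$, she replaces
$r_\pi$ by $\sel_\pi(v,t)$ if that is defined. She also fills every empty register
$r_\rho$ for which $t$ captures a member of $X_\rho$.

The new position is covered. Indeed, let $\tg(t)\in U_\rho$. If $\rho\notin J$, the
pool already meets $X_\rho$. If $\rho\in J=J_\pi$, then $N(t)$ meets $X_\rho$ by
(C2). So the invariant is preserved, and the scheduler can always move.

Consider an infinite play. The set $J$ only shrinks, so it is eventually constant.
From then on the active plans are fixed, and by (C4) each of their registers is
replaced only finitely often. Thus, from some point on, the game $\F$ is fixed and
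the selector is undefined on every turn that is played. By (C3), each of these turns
has $(q_\pi,\tg(t))\notin E_\pi$, and by the invariant $\tg(t)\in W$. The rest of the
play is therefore a play of $\F$ that follows a winning strategy of player $0$, and
so it is accepting.
\end{proof}

For the certificate of Claim~\ref{clm:ranks}, the covered positions are exactly those
to which Claim~\ref{clm:env} does not apply. This proves Theorem~\ref{thm:basis}.

\head{The game of a composition tree}
We first remove the inputs and outputs, which the scheduler does not see. For an event
$a$, let $\mathit{Seg}(a)$ be the set of words produced by segments with event $a$. We
consider only events for which this set is nonempty. Pad finite traces with
$\#^\omega$, and put $\mathit{Seg}(\#)=\{\bot\}$. Call a word $a_1a_2\cdots$ \emph{good}
if every word in $\mathit{Seg}(a_1)\mathit{Seg}(a_2)\cdots$ satisfies $\varphi$, where
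whatever follows an infinite factor is dropped. In a run, a segment can be replaced by
any other segment with the same event without affecting the scheduler. Hence a tree and
a scheduler realize $\varphi$ if and only if all their traces are good.

Let $\B$ be a B\"uchi automaton for $\neg\varphi$. The words that are not good are
accepted by a B\"uchi automaton that simulates $\B$ a segment at a time. On a letter $a$
with finite segments, it guesses a path of $\B$ on a word of $\mathit{Seg}(a)$ and notes
whether the path visits an accepting state. On a letter with infinite segments, it moves
to an accepting sink if $\B$ accepts one of them from the current state. These
transitions are computed in the product of $\B$ with a component. Determinizing and
complementing, we obtain a deterministic parity automaton $\D$ for the good words, of at
most doubly exponential size. We write $d_0$ for its initial state, $d\cdot a$ for its
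transitions, and $\Omega(d)$ for its priorities.

Fix a tree $\tau$. A \emph{point} is a tuple $(v,s,d,p)$, where $v$ is a node, $s$ is
either $\#$ or an entry or exit state of $\tau(v)$, $d$ is a state of $\D$, and $p$ is a
priority of $\D$. The points form a graph. On the first three coordinates its edges are
\begin{align*}
(v,s,d)&\to(v,s',d\cdot a) &&\text{for each event } a=(\tau(v),s,s'),
   \text{ reading $s'=\infty$ as } \#,\\
(v,s_C^i,d)&\to(v\cdot i,s_0,d), && (v\cdot i,s_R^j,d)\to(v,s_e^j,d),\\
(\varepsilon,s_R^j,d)&\to(\varepsilon,\#,d), && (v,\#,d)\to(v,\#,d\cdot\#).
\end{align*}
An edge that leads to the state $d'$ of $\D$ updates $p$ to $\max(p,\Omega(d'))$. An
infinite path is rejecting if its sequence of priorities $\Omega(d)$ is. A point
$(v,s,d,p)$ \emph{captures} $v$ if $s$ is a capturing call state. The points without
successors are the \emph{throw points} $(v,s_T^j,d,p)$. The \emph{target} of such a point
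is $(d,j,p)$.

The checkpoint game $\G_\tau$ has the nodes as continuations and the triples $(d,j,p)$
as states, with priority $p$. The states, and hence the plans, do not depend on $\tau$.
For $q=(d,j,p)$, the \emph{start point} of $(q,v)$ is $(v,s_e^j,d,\Omega(d))$. The pair
$(q,v)$ is in $\Bad$ if a rejecting infinite path leaves its start point. The turns in
$T(q,v)$ are the paths from the start point to a throw point. The target of a turn is that
of its last point, and it captures the nodes that its points capture. An \emph{initial
turn} is a path from the \emph{initial point} $(\varepsilon,s_0,d_0,\Omega(d_0))$ to a throw
point.

Paths from a given start point correspond exactly to the sequences of events that can occur
up to the next throw. Thus schedulers correspond to strategies in $\G_\tau$. The priority of
the target of a turn is the largest priority that $\D$ sees during the turn. This gives the
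following.

\begin{observation}\label{obs:game}
Some scheduler realizes $\varphi$ with $\tau$ if and only if:
\begin{compactitem}
\item[(I1)] no rejecting infinite path leaves the initial point, and every initial turn that
captures nothing ends in a state of $\D$ from which $\#^\omega$ is accepted; and
\item[(I2)] for every other initial turn $t$, the scheduler wins $\G_\tau$ from
$(\tg(t),N(t))$.
\end{compactitem}
\end{observation}

\head{Local certificates}
A selector may depend on a whole turn, whereas a register scheduler must decide whether to
store a continuation at the moment of its capture. Call a certificate for $\G_\tau$
\emph{local} if its selectors have the following form. For all $\pi$ and $q\in U_\pi$ there
is a set $Z_{\pi,q}$ of points that capture members of $X_\pi$. If $w_\pi(v)=q$, then
$\sel_\pi(v,t)$ is the node captured by the first point of $t$ in $Z_{\pi,q}$, and it is
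undefined if there is no such point.

\begin{claim}\label{clm:local}
The game $\G_\tau$ has a local certificate with $X_\pi=V\setminus H_\pi$ for all $\pi$.
\end{claim}
\begin{proof}
Keep the ranks and witnesses of Claim~\ref{clm:ranks}, and fix $\pi$ and $q$. Call a throw
point \emph{critical} if its target $q'$ satisfies $(q,q')\in E_\pi$. For a point $c$, let
$\nu(c)$ be the least ordinal $\alpha$, if there is one, such that every path from $c$ to a
critical point captures a member of $X_\pi$ of rank below $\alpha$. Here a path includes its
first point, and may consist of that point alone. In particular, $\nu$ is undefined at
critical points. Let $Z_{\pi,q}$ consist of the points $c$ at which $\nu$ is defined and which
capture some $u\in X_\pi$ with $\rk_\pi(u)<\nu(c)$.

If $\nu(c)$ is defined and $c\notin Z_{\pi,q}$, then on every path from $c$ to a critical point
the required capture occurs after $c$. So $\nu(c')$ is defined and at most $\nu(c)$ for every
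successor $c'$ of $c$. Now let $w_\pi(v)=q$ and $t\in T(q,v)$. By \eqref{eq:rank}, $\nu$ is at
most $\rk_\pi(v)$ at the start point. This remains true along $t$ up to and including its first
point in $Z_{\pi,q}$. That point therefore captures a node of rank below $\rk_\pi(v)$, which gives
(C4). If $t$ has no point in $Z_{\pi,q}$, then $\nu$ is defined at its last point, so that point
is not critical. This gives (C3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
A point is a node together with an element of a fixed finite set, so a set of points can be
represented by a tuple of sets of nodes. The annotation specifies the sets $X_\pi$, the witnesses
$w_\pi$, and the sets $Z_{\pi,q}$. The sentence $\Psi$ says that they form a local certificate,
that (I1) holds, and that $(\tg(t),N(t))$ is covered for every initial turn $t$ with
$N(t)\ne\emptyset$.

We check that this can be expressed. Edges join points at equal or adjacent nodes and are
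determined by the labels. Hence MSO can say, with a constant number of quantifier blocks, that there
is a path between two points that avoids a given set of points. A rejecting infinite path leaves $c$
if and only if there are an odd number $p$ and a set $R$ of points with $\Omega(d)=p$ such that $c$
reaches $R$, and every point of $R$ reaches $R$ by a nonempty path on which $\Omega(d)\le p$.
Conditions (C2), (C3), (I1), and coverage all forbid paths of these kinds. For example, the second
half of (C2) forbids a path from the start point to a throw point with target in $U_\rho$ that avoids
the points capturing members of $X_\rho$. The relation ``$u=\sel_\pi(v,t)$ for some $t$'' is likewise
defined by paths, and (C4) says that $Y_\pi$ has no nonempty subset in which every node has a successor
under this relation. So $\Psi$ has constant block depth and size polynomial in $|\Pi|$, $|\D|$, and
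$|\Lib|$.

For part~1, annotate $\tau$ as in Claim~\ref{clm:local}. By Observation~\ref{obs:game}, (I1) holds and
the scheduler wins from the positions in (I2). By Claim~\ref{clm:env}, these positions are covered.

For part~2, take a transducer that generates the regular model, and use its states as the elements of a
composition. The annotation of a node $v$ is then determined by the element $\kappa(v)$. We implement the
strategy of Claim~\ref{clm:sched} with the registers $r_\pi$. The finite memory stores the coordinates $d$
and $p$ of the current point, the state $q$ and the plan $\pi$ with which the current turn began, and
whether the turn has met $Z_{\pi,q}$. It also stores, for each register, either that it is empty or the
element $\kappa(v)$ of the node $v$ that it holds. A captured node $u$ is written to every empty $r_\rho$
with $u\in X_\rho$. Outside the initial turn, it is also written to $r_\pi$ if the current point is the
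first of the turn in $Z_{\pi,q}$. At a throw, the memory determines the target, the set $J$, and the
witnesses of the active plans. Hence it determines the game $\F$ and the register to be resumed. By (I1)
and Claim~\ref{clm:sched}, all traces of this system are good.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All our reductions use components that simply obey commands from the environment, while the specification
checks that the commands follow a protocol.

\head{Referees}
A \emph{referee} is a nondeterministic finite automaton that walks on a tree
$[4]^*\to\{\bullet,\circ,\diamond\}$, starting at the root. A transition tests the current label, changes
the state, and performs one operation: stay, move up, move down in a given direction, or throw. Moving down
in direction $4$ captures the node that is left, so the referee can capture a node by stepping down and back
up. A throw moves it to a captured node chosen by a scheduler. The scheduler sees the moves, the labels, and
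the state entered at each throw. It \emph{convinces} the referee on a tree if there is no infinite run. Thus
the referee \emph{accepts} by halting and \emph{rejects} by staying in place forever.

A referee translates into a library and a formula in polynomial time. For each label there is a component
with a single non-exit state, which outputs that label. The inputs are the transitions of the referee, and the
component performs the operation of the transition that it reads. The fourth call state is capturing, and a
throw uses the throw state numbered by the new state of the referee. The formula says that the computation does
not spell an infinite run. Spelling a run means that the first transition leaves the initial state, each
transition tests the label that is output with it, and each ends in the state where the next begins. A tree and
a scheduler realize this formula exactly when the scheduler convinces the referee on the tree.

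A referee can attach tags, from a finite set of positive integers, to continuations. To \emph{mark} the current
node $x$, not labeled $\diamond$, with the tag $k$, it descends $k$ times in direction $3$, rejecting unless
every node entered is labeled $\diamond$. It then captures $x\cdot 3^k$ and climbs back. To \emph{request} a tag,
it throws, climbs for as long as the label is $\diamond$, and rejects unless the number of steps is that tag. If
it has not rejected, it is now at a node that it earlier marked with the tag. The scheduler chooses which one. In
the same way the referee can request one of two tags and learn which was supplied.

\begin{theorem}\label{thm:hard}
The realizability problem is TOWER-hard.
\end{theorem}
\begin{proof}
Let $S_0=\{\emptyset\}$ and $S_{k+1}=2^{S_k}$, so that $|S_k|=\tower(k)$. Consider sentences whose variables $x^k$
range over $S_k$ and whose atoms have the form $x^k\in y^{k+1}$. Deciding their truth is TOWER-hard, by the generic
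reduction for this theory \cite{Sta79,Mai92}. Briefly, relations of bounded arity on $S_m$ are coded in $S_{m+c}$ for
a constant $c$, so a sentence can assert that there are a linear order on $S_m$ and an accepting computation table
indexed by it.

We code sets by trees, in the spirit of \cite{FG04}. The \emph{members} of a node $x$ are the nodes $x\cdot1\cdot2^i$
such that $x\cdot1\cdot2^j$ is labeled $\bullet$ for all $j\le i$. Define $\set_k(x)\in S_k$ by $\set_0(x)=\emptyset$
and $\set_{k+1}(x)=\{\set_k(y): y\text{ is a member of }x\}$. \emph{Tree formulas} are built from true and false by
$\wedge$, $\vee$, and the quantifiers $\exists y{\in}x$ and $\forall y{\in}x$ over members, where $x$ is a variable or
the root $\varepsilon$. They are closed under negation by duality. Put $\eq_0(x,y)=\mathrm{true}$ and
\[
\mem_k(y,x)=\exists z{\in}x\ \eq_k(y,z),\qquad
\eq_{k+1}(x,y)=(\forall z{\in}x\ \mem_k(z,y))\wedge(\forall z{\in}y\ \mem_k(z,x)).
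\]
These formulas have size $2^{O(k)}$. The formula $\eq_k(x,y)$ says that $\set_k(x)=\set_k(y)$, and $\mem_k(y,x)$ says
that $\set_k(y)\in\set_{k+1}(x)$.

Let $\theta$ be a sentence whose variables have levels at most $n$. Let $\chi$ be the tree formula saying that some member
of the root has no members and that, for every $k<n$,
\[
\forall x{\in}\varepsilon\ \forall y{\in}\varepsilon\ \exists z{\in}\varepsilon\
\big[\mem_k(y,z)\wedge(\forall u{\in}x\ \mem_k(u,z))\wedge
\forall u{\in}z\ (\mem_k(u,x)\vee\eq_k(u,y))\big].
\]
The bracket says that $\set_{k+1}(z)=\set_{k+1}(x)\cup\{\set_k(y)\}$. By induction on $k$, $\chi$ holds if and only if
$\set_k$ maps the members of the root onto $S_k$ for all $k\le n$. Obtain $\theta'$ from $\theta$ by letting all variables
range over the members of the root and replacing $x^k\in y^{k+1}$ by $\mem_k(x,y)$. If $\chi\wedge\theta'$ holds in some tree,
then $\theta$ is true. If $\theta$ is true, then $\chi\wedge\theta'$ holds in a tree with finitely many $\bullet$-nodes. We can
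take this tree to be regular, with $\bullet$ at the root and $\diamond$ at all nodes entered in direction $3$.

The referee evaluates $\chi\wedge\theta'$ from the top down. Every occurrence of a disjunction has two tags of its own, and every
occurrence of a quantifier has its own \emph{candidate} tag and \emph{value} tag. The referee first checks that the root is labeled
$\bullet$ and marks it with a value tag. It then proceeds as follows.
\begin{compactitem}
\item At true it accepts, and at false it rejects. At a conjunction it chooses a conjunct.
\item At a disjunction it marks the current node with both tags, requests one of the two, and continues with the corresponding
disjunct.
\item At $\forall y{\in}x$ it requests the value tag of $x$ and walks along the members of $x$. It may stop at any of them, mark
it with the value tag of $y$, and continue with the subformula. It accepts if it runs past the last member.
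\item At $\exists y{\in}x$ it requests the value tag of $x$ and marks all members of $x$ with the candidate tag of $y$. It then
requests that tag, marks the node obtained with the value tag of $y$, and continues with the subformula.
\end{compactitem}
A run handles each occurrence at most once, so a value tag never marks two nodes. If the formula is false in the tree, then against
any scheduler the referee can keep the current subformula false. It then rejects, or walks forever along an infinite list of members.
If the formula is true in a tree of the form described above, then the scheduler, which knows the current occurrence and the values
of the variables, keeps the current subformula true, and every run accepts. So the instance is realizable if and only if $\theta$ is
true. The reduction takes exponential time.
\end{proof}

The next theorem shows that the assumptions of Theorem~\ref{thm:main} are needed. In parts 2 and 4, two captures of the same node count
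as different continuations.

\begin{theorem}\label{thm:undec}
The following problems are undecidable.
\begin{compactenum}
\item Whether a given composition and a given scheduler with two registers realize a given LTL formula.
\item LTL realizability when continuations are \emph{one-shot}, that is, removed from the pool when resumed.
\item LTL realizability by a composition and a scheduler with two registers.
\item Realizability for LTL extended with the abstract-previous operator of NWTL \cite{AABEIL08}, where a throw is matched with the
capturing call that it resumes.
\end{compactenum}
\end{theorem}
\begin{proof}
We reduce from the halting problem for two-counter machines \cite{Min67}. The counter value $n$ is represented by the node $1^n$. The
referee rejects unless the root is labeled $\bullet$ and every other node $1^n$ that it enters is labeled $\circ$, so it can test for
zero. It uses four tags $(i,b)$, with $i\in\{1,2\}$ and $b\in\{0,1\}$, and keeps two bits $b_1,b_2$, initially $0$. It starts by marking
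the root with $(1,0)$ and $(2,0)$. To execute an instruction on counter $i$, it requests $(3-i,b_{3-i})$ and then $(i,b_i)$. It tests the
label and moves as the instruction requires, flips $b_i$, and marks the current node with $(i,b_i)$. It accepts when the machine halts.

Call a scheduler \emph{honest} if it answers each request with the most recent capture carrying the requested tag. An honest scheduler
convinces the referee only if the machine halts. If the machine halts, it does so on the correctly labeled tree, which is regular. There is
an honest scheduler with one register per counter, since the tag of a capture can be read off the preceding moves. This proves part~1. For
the other parts it suffices to force honesty.

For part~2, omit the first of the two requests. At each request the pool then holds exactly one capture for each counter, the most recent one.

For part~3, note that each instruction requests both current tags with no capture in between. So the two registers of a convincing scheduler
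hold continuations with these two tags. By induction they are the most recent ones. Indeed, after $b_i$ is flipped neither register carries the
new tag $(i,b_i)$, and the only way to obtain it is to store the next capture.

For part~4, add to the input a bit $p$ that the components ignore. The abstract-previous operator lets the specification test, at a throw, whether
$p$ held at the matching capture. Add the following requirement. Whenever a prefix of the computation spells a run of the referee up to a request,
and $p$ held at the most recent capture with the requested tag, $p$ also held at the capture that is resumed. An honest scheduler meets this
requirement. If a scheduler answers some request dishonestly, the environment sets $p$ only at the capture that should have been resumed. The trace,
and hence the answer, is unchanged, and the requirement fails.
\end{proof}

\section{Checkpoints over arbitrary storage}\label{sec:storage}

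So far the callees were fixed in advance and the storage was a stack. Theorem~\ref{thm:basis} depends on neither assumption.

A \emph{game with storage} has a finite set of control states, each with an owner and a priority, and a set $V$ of storage contents. It has finitely
many rules $(s,R,s')$, where the \emph{operation} $R$ is a binary relation on $V$. Such a rule allows a move from $(s,v)$ to $(s',v')$ whenever
$(v,v')\in R$. This defines a parity game. In a game \emph{with checkpoints}, some control states are \emph{save} states, some others are \emph{restore}
states, and there is a pool, initially empty. On a visit to $(s,v)$ with $s$ a save state, $v$ is added to the pool. At a restore state $s$, player $0$
chooses $u$ from the pool, and the play continues from $(s^+,u)$, where $s^+$ is a control state determined by $s$.

\begin{theorem}\label{thm:elim}
From a game $\G$ with storage and checkpoints and a control state $s$, one can compute a game $\widehat\G$ without checkpoints and a control state
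$\hat s$ such that, for every $v$, player $0$ wins $\G$ from $(s,v)$ if and only if she wins $\widehat\G$ from $(\hat s,v)$. The game $\widehat\G$ uses
only the operations of $\G$ and the identity.
\end{theorem}
\begin{proof}
By recording priorities in the control, we may assume that a restore state carries the largest priority seen since the previous restore. Let $Q$ be the
set of restore states. A \emph{round} is a maximal play that is cut off at its first restore state, if it has one. Let $A$ be the set of strategies of
player $0$ for a round. Form a checkpoint game with states $Q$ and continuations $V\times A$. The turns of $(q,(v,a))$ are the rounds from $(q^+,v)$ that
follow $a$ and reach a restore state, which is their target. A turn that saves the set $N$ of contents captures $N\times A$. The pair is bad if player $0$
loses some round from $(q^+,v)$ that follows $a$ and reaches no restore state. A strategy in $\G$ amounts to choosing, at each restore, a content and a
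strategy for the next round. So player $0$ wins $\G$ from a restore state $q$ with pool $P$ if and only if the scheduler wins from $(q,P\times A)$.

Put $H'_\pi=\{v:\{v\}\times A\subseteq H_\pi\}$. Given $\pi$, $q\in U_\pi$, and $H\subseteq V$, call a round \emph{$H$-fine} if it reaches no restore state
and is lost by player $0$, or if it saves a set $N$ and ends in a state $q'$ such that
\[
(q,q')\in E_\pi\text{ and }N\subseteq H,\qquad\text{or}\qquad
q'\in U_\rho\text{ and }N\subseteq H'_\rho\text{ for some }\rho\in J_\pi.
\]
By the definition of $H_\pi$, the set $H'_\pi$ is the largest $H\subseteq\bigcap_{\rho\in J_\pi}H'_\rho$ such that, for all $v\in H$ and $q\in U_\pi$, every
$a\in A$ allows an $H$-fine round from $(q^+,v)$.

We test membership in $H'_\pi$ by claims and challenges, in the manner of \cite{Wal01}. The game $\widehat\G$ has a control state $\test_\pi$ for each plan,
with an odd priority above all others. From $(\test_\pi,v)$, player $0$ either moves to $(\test_\rho,v)$ for some $\rho\in J_\pi$, or chooses $q\in U_\pi$ and
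starts a simulated round from $(q^+,v)$. During the simulation the control holds a set $K$ of plans, initially $J_\pi\cup\{\pi\}$. When a content $u$ is saved,
player $1$ replaces $K$ by a subset. Player $0$ then either lets the simulation continue, or \emph{challenges} by moving to $(\test_\rho,u)$ for some $\rho$ that
remains in $K$. These auxiliary steps have priority $0$. When a restore state $q'$ is reached, the play ends. Player $1$ wins it if $\pi\in K$ and
$(q,q')\in E_\pi$, or if $q'\in U_\rho$ for some $\rho\in K\cap J_\pi$. Otherwise player $0$ wins it.

Let $\widehat H_\pi$ be the set of contents $v$ such that player $1$ wins from $(\test_\pi,v)$. We show that $\widehat H_\pi=H'_\pi$. Let $v\in H'_\pi$ and
$q\in U_\pi$. Being $H'_\pi$-fine is a parity objective, once positions record which of the sets $H'_\rho$ contain everything saved so far. Player $0$ cannot
prevent it, so by determinacy player $1$ can force it. He does so, keeping in $K$ exactly those plans $\rho$ for which everything saved lies in $H'_\rho$. Every
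test position $(\test_\rho,u)$ that is reached then has $u\in H'_\rho$, and he continues from it in the same way. He wins if there are infinitely many tests, and
otherwise he wins the last simulated round. Hence $H'_\pi\subseteq\widehat H_\pi$.

For the converse, assume by induction that $\widehat H_\rho=H'_\rho$ for $\rho\in J_\pi$, and let $v\in\widehat H_\pi$. Then $v$ lies in each of these sets. Given
$q$ and $a$, let player $0$ follow $a$ without challenging, against a winning strategy of player $1$. Whenever he keeps $\rho$ in $K$ at a save of $u$, we have
$u\in\widehat H_\rho$, since his strategy also wins against a challenge. The round is therefore $\widehat H_\pi$-fine. By maximality,
$\widehat H_\pi\subseteq H'_\pi$.

Finally, $\hat s$ starts a simulated round from $s$ with $K=\Pi$, and player $1$ wins at a restore state $q'$ exactly when $q'\in U_\rho$ for some $\rho\in K$. By
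the same two arguments, he wins from $(\hat s,v)$ if and only if every $a\in A$ allows a first round that player $0$ loses without a restore, or that ends with
$q'\in U_\rho$ and $N\subseteq H'_\rho$ for some plan $\rho$. By Theorem~\ref{thm:basis}, this holds if and only if player $0$ does not win $\G$ from $(s,v)$.
\end{proof}

Parity games are decidable on pushdown systems \cite{Wal01} and on collapsible pushdown systems of every order \cite{HMOS08}, which model higher-order recursion.
Exchanging the players when necessary, we obtain the following.

\begin{corollary}
Parity games on pushdown and collapsible pushdown systems remain decidable when one of the two players may restore any saved stack any number of times.
\end{corollary}

The restriction to one player cannot be dropped.

\begin{observation}
Pushdown parity games in which both players may restore saved stacks are undecidable.
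\end{observation}
\begin{proof}
Let $h_1,h_2$ be the nonerasing morphisms of an instance of Post's correspondence problem. Player $0$ pushes a nonempty word $w$, last letter first, and loses if she
pushes forever. Player $1$ chooses $i\in\{1,2\}$. The stack is saved twice, with different tags on top, so as to represent $x=h_i(w)$ for player $0$ and
$y=h_{3-i}(w)$ for player $1$. Then player $1$ repeatedly announces a letter. After each letter, first player $0$ and then player $1$ restores a stack with his or her
own tag, deletes the first letter of the word it represents if that is the announced letter, and saves the result. The first to reach the empty word wins, and player
$0$ wins if this phase lasts forever. If $x$ is a subsequence of $y$, player $0$ wins by always restoring her newest stack. Otherwise player $1$ wins by announcing $y$
and restoring his newest stack. So player $0$ wins if and only if there is a $w$ for which $h_1(w)$ and $h_2(w)$ are subsequences of each other, that is, equal.
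\end{proof}

\section{Discussion}

Control-flow synthesis from libraries remains decidable for LTL when ``call and return'' is extended with multi-shot continuations, and finite implementations still
suffice. The price is a jump from 2EXPTIME to TOWER. The algorithm uses the formula only through a B\"uchi automaton for its negation, so it applies to every
$\omega$-regular specification.

The result reverses two familiar expectations. Synthesis is usually at least as hard as verification, and bounding the resources of an implementation usually makes
synthesis easier. Here verification is undecidable, and so is synthesis with two registers, whereas synthesis is decidable when the number of registers is left to the
algorithm. The systems that the algorithm produces can nonetheless be checked: each comes with a regular annotation, and it is decidable whether that annotation
satisfies $\Psi$.

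We leave two questions open. The first is to find natural classes of libraries and specifications with elementary complexity. The tower in our upper bound comes from
the nesting of plans, so classes in which plans of bounded depth suffice are natural candidates. The second concerns objects. Our continuations are snapshots, and
resuming one never changes another. It would be useful to know which forms of mutable state shared between continuations are compatible with Theorem~\ref{thm:basis}.

\begin{thebibliography}{99}
\small

\bibitem{AABEIL08}
R.~Alur, M.~Arenas, P.~Barcel\'o, K.~Etessami, N.~Immerman, and L.~Libkin.
First-order and temporal logics for nested words.
\emph{Logical Methods in Computer Science} 4(4), 2008.

\bibitem{AMM14}
B.~Aminof, F.~Mogavero, and A.~Murano.
Synthesis of hierarchical systems.
\emph{Science of Computer Programming} 83, 2014.

\bibitem{BCH10}
S.~Berardi, T.~Coquand, and S.~Hayashi.
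Games with 1-backtracking.
\emph{Annals of Pure and Applied Logic} 161(10), 2010.

\bibitem{CDV15}
K.~Chatterjee, L.~Doyen, and M.~Y.~Vardi.
The complexity of synthesis from probabilistic components.
In \emph{ICALP}, 2015.

\bibitem{Coq95}
T.~Coquand.
A semantics of evidence for classical arithmetic.
\emph{Journal of Symbolic Logic} 60(1), 1995.

\bibitem{DG24}
U.~Dal Lago and A.~Ghyselen.
On model-checking higher-order effectful programs.
In \emph{POPL}, 2024. arXiv:2308.16542.

\bibitem{DGK06}
A.~Dawar, E.~Gr\"adel, and S.~Kreutzer.
Backtracking games and inflationary fixed points.
\emph{Theoretical Computer Science} 350, 2006.

\bibitem{DL16}
I.~De Crescenzo and S.~La Torre.
A general modular synthesis problem for pushdown systems.
In \emph{VMCAI}, 2016.

\bibitem{EJ91}
E.~A.~Emerson and C.~S.~Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{FOCS}, 1991.

\bibitem{EGM16}
J.~Esparza, P.~Ganty, and R.~Majumdar.
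Parameterized verification of asynchronous shared-memory systems.
\emph{Journal of the ACM} 63(1), 2016.

\bibitem{FG04}
M.~Frick and M.~Grohe.
The complexity of first-order and monadic second-order logic revisited.
\emph{Annals of Pure and Applied Logic} 130, 2004.

\bibitem{Hag11}
M.~Hague.
Parameterised pushdown systems with non-atomic writes.
In \emph{FSTTCS}, 2011.

\bibitem{HMOS08}
M.~Hague, A.~S.~Murawski, C.-H.~L.~Ong, and O.~Serre.
Collapsible pushdown automata and recursion schemes.
In \emph{LICS}, 2008.

\bibitem{HFW86}
C.~T.~Haynes, D.~P.~Friedman, and M.~Wand.
Obtaining coroutines with continuations.
\emph{Computer Languages} 11, 1986.

\bibitem{Kob25}
N.~Kobayashi.
On decidable and undecidable extensions of simply typed lambda calculus.
In \emph{POPL}, 2025. arXiv:2411.06086.

\bibitem{LV09}
Y.~Lustig and M.~Y.~Vardi.
Synthesis from component libraries.
In \emph{FoSSaCS}, 2009.

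\bibitem{LV11}
Y.~Lustig and M.~Y.~Vardi.
Synthesis from recursive-components libraries.
In \emph{GandALF}, 2011.

\bibitem{Mai92}
H.~G.~Mairson.
A simple proof of a theorem of Statman.
\emph{Theoretical Computer Science} 103(2), 1992.

\bibitem{MW20}
R.~Meyer and S.~van der Wall.
On the complexity of multi-pushdown games.
In \emph{FSTTCS}, LIPIcs 182, 52:1--52:35, 2020.

\bibitem{Min67}
M.~L.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{MS95}
D.~E.~Muller and P.~E.~Schupp.
Simulating alternating tree automata by nondeterministic automata.
\emph{Theoretical Computer Science} 141, 1995.

\bibitem{NLV14}
S.~Nain, Y.~Lustig, and M.~Y.~Vardi.
Synthesis from probabilistic components.
\emph{Logical Methods in Computer Science} 10(2), 2014.

\bibitem{Pit07}
N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity automata.
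\emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{PR89}
A.~Pnueli and R.~Rosner.
On the synthesis of a reactive module.
In \emph{POPL}, 1989.

\bibitem{Que00}
C.~Queinnec.
The influence of browsers on evaluators or, continuations to program web servers.
In \emph{ICFP}, 2000.

\bibitem{Rab69}
M.~O.~Rabin.
Decidability of second-order theories and automata on infinite trees.
\emph{Transactions of the AMS} 141, 1969.

\bibitem{Rab72}
M.~O.~Rabin.
\emph{Automata on Infinite Objects and Church's Problem}.
American Mathematical Society, 1972.

\bibitem{Sch16}
S.~Schmitz.
Complexity hierarchies beyond elementary.
\emph{ACM Transactions on Computation Theory} 8(1), 2016.

\bibitem{Set09}
A.~Seth.
Games on multi-stack pushdown systems.
In \emph{LFCS}, 2009.

\bibitem{Sta79}
R.~Statman.
The typed $\lambda$-calculus is not elementary recursive.
\emph{Theoretical Computer Science} 9, 1979.

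\bibitem{VW94}
M.~Y.~Vardi and P.~Wolper.
Reasoning about infinite computations.
\emph{Information and Computation} 115(1), 1994.

\bibitem{Wal01}
I.~Walukiewicz.
Pushdown processes: games and model-checking.
\emph{Information and Computation} 164(2), 2001.

\bibitem{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science} 200, 1998.

\end{thebibliography}
\end{document}
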